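\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Dimension Free Number of Multipliers for\\ Exact Boundary Values in Residual Minimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics informed neural networks satisfy Dirichlet conditions exactly when their outputs are multiplied by functions that vanish on the boundary. With a smooth multiplier, residual minimisation can fail to converge as soon as the domain has a re-entrant corner. We prove that an absolute number of suitable multipliers restores convergence on every bounded Lipschitz domain in every dimension. More precisely, if $s>0$ is not half an odd integer, then the number of multipliers needed for convergence of order $s$ on all bounded Lipschitz domains in $\R^d$ is comparable to $d^k$, where $k$ is the integer closest to $s$. The main tool is an estimate for the Dirichlet heat semigroup of an arbitrary bounded open set whose constants do not depend on the dimension. We also treat sets that satisfy a Hardy inequality and the heat equation.
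\end{abstract}

\section{Introduction}
A neural network that is trained to solve a boundary value problem can either be penalised for violating the boundary condition or be modified so that it satisfies the condition for all parameters. The second approach goes back to Lagaris, Likas and Fotiadis~\cite{LLF}, who multiply the network by a function that vanishes on the boundary. M\"uller and Zeinhofer~\cite{MZ} identified its analytical advantage. On an $H^2$ regular domain the loss then controls the error in $H^2$, whereas an $L^2$ boundary penalty controls it only in $H^{1/2}$.

This advantage is of use only if the modified networks can make the loss small, and their approximation properties were left open in~\cite{MZ}. On general Lipschitz domains the standard construction does not have this ability. A natural remedy is to give the network several outputs, each with its own multiplier. Since neural networks are meant to be used in high dimensions and on complicated domains, the question is how the required number of multipliers depends on the dimension and on the roughness of the boundary.

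Our main result is that it can be bounded independently of both, see Theorem~\ref{thm:main}. The same number of multipliers works for every Lipschitz constant and every dimension. This persists for all convergence orders below $1/2$ and for none above $1/2$. For higher orders we determine the exact power of the dimension that is needed, see Theorem~\ref{thm:lower}.

\subsection{Exact boundary values and multipliers}\label{sec:intro}
Let $\Omega\subseteq\R^d$, $d\ge2$, be open and bounded. For $f\in L^2(\Omega)$ the weak solution $u_f$ of
\begin{equation}\label{eq:dir}
-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega
\end{equation}
belongs to the space
\[
D(\Omega)=\{u\in H^1_0(\Omega):\Delta u\in L^2(\Omega)\},\qquad \norm{u}_{D(\Omega)}=\norm{\Delta u}_{L^2(\Omega)}.
\]
Boundary values given by a function $G\in H^2(\Omega)$ are reduced to \eqref{eq:dir} by passing to $f+\Delta G$. For \emph{multipliers} $L=(L_1,\dots,L_m)\in D(\Omega)^m$ and a network $v_\theta\in C^2(\R^d,\R^m)$ we consider the ansatz and the loss
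\begin{equation}\label{eq:ansatz}
u_\theta=L\cdot v_\theta\in D(\Omega),\qquad \mathcal L(\theta)=\norm{\Delta u_\theta+f}^2_{L^2(\Omega)}=\norm{u_\theta-u_f}_{D(\Omega)}^2.
\end{equation}
The usual choice is a single smooth multiplier. On a non-convex polygon, $H^2(\Omega)\cap H^1_0(\Omega)$ is a proper closed subspace of $D(\Omega)$, see~\cite{Gri}. With smooth multipliers the loss is therefore bounded away from zero there whenever $u_f\notin H^2(\Omega)$, however large the network is.

To separate the role of the multipliers from that of the architecture, we say that $L$ has \emph{order} $s>0$ if for every $f\in C^\infty(\R^d)$ there are $v^h\in C^\infty(\R^d,\R^m)$ such that, as $h\to0$,
\begin{equation}\label{eq:order}
\norm{\Delta(L\cdot v^h)+f}_{L^2(\Omega)}=O(h^s)\qquad\text{and}\qquad\norm{v^h}_{C^i(\R^d)}=O(h^{-i-d})\quad\text{for all }i\ge0.
\end{equation}
The second condition says that $v^h$ has resolution $h$ and polynomially bounded size. If $L$ has positive order, then the optimal loss of shallow networks tends to zero for every $f\in L^2(\Omega)$, see Theorem~\ref{thm:networks}. Let $m(d,s)$ be the least $m$ such that every bounded Lipschitz domain in $\R^d$ has $m$ multipliers of order $s$. We prove that for integers $k\ge0$
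\begin{equation}\label{eq:main}
\frac{d^k}{k!}\le\binom{d+k-1}{k}\le m(d,s)\le C(s)\,d^k\qquad\text{if }|s-k|<\tfrac12,
\end{equation}
where $C(s)$ depends on $s$ alone. The dimension free statement is the case $k=0$.

The difficulty in this case is the following. By the boundary Harnack principle, a harmonic function that vanishes on a piece of the boundary is locally a multiple of a fixed positive one, up to a relative error $h^\alpha$ on balls of radius $h$. Gluing such approximations gives a small residual if $\alpha>1/2$, but the available exponent degenerates as the Lipschitz constant grows. We show, in effect, that $\alpha$ can be brought arbitrarily close to one by admitting a bounded number of further functions. Arguments that count Taylor coefficients or cover a ball by smaller ones cannot give this, because their count is at least $d$. We use a monotonicity formula and an inequality in Gauss space instead.

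\paragraph{Earlier work}
Tepakbong, Fan, Zhou and Zhou~\cite{TFZZ} recently proved $H^2$ rates for \eqref{eq:ansatz} with one multiplier on domains of class $C^{4,\kappa}$ or smoother. Sukumar and Roy~\cite{SR} construct an ansatz with exact boundary values on convex polygons. The underlying regularity of the quotient $u_f/L$ on smooth domains belongs to the circle of higher order boundary Harnack principles~\cite{DS15}. We know of no published convergence result for \eqref{eq:ansatz} that covers general Lipschitz domains.

Several of our tools come from multiscale methods. We glue local approximations as in the partition of unity method~\cite{MB}. The low dimensional approximation of local solutions was studied by Babu\v ska and Lipton~\cite{BL}, and Hauck, Ma and Peterseim~\cite{HMP} recently obtained the rate $\exp(-cn^{1/(d-1)})$ with $n$ functions. These bounds deteriorate with $d$, and the functions change with the patch and the mesh size. Owhadi and Zhang~\cite{OZ} use $d$ global solutions to treat rough coefficients on smooth convex domains, under a Cordes condition if $d\ge3$. To obtain global multipliers from local spaces we use the randomised range finder~\cite{HMT}, which was applied to local spaces in~\cite{BS}.

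\subsection{Organisation}
Section~\ref{sec:heat} contains the estimate for the heat semigroup. In Section~\ref{sec:upper} we deduce the upper bound in \eqref{eq:main} and the error estimates for networks. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:hardy} deals with sets that are not Lipschitz. Section~\ref{sec:parabolic} concerns the heat equation.

\subsection{Notation}
Functions on $\Omega$ are extended by zero. For $u\in D(\Omega)$, the symbol $\Delta u$ always denotes the function on $\Omega$, extended in this way. We write $d_\Omega$ for the distance to $\partial\Omega$ and $B_r(z)$ for an open ball, with $B_r=B_r(0)$. Tensors carry the Euclidean norm $|\cdot|$, and $\nabla^j$ is the tensor of all derivatives of order $j$. Functions on $\T^d$ are $2\pi$-periodic functions on $\R^d$.

The free heat kernel is $p_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, and $S_t$ is the Dirichlet heat semigroup of $\Omega$. We use that $|S_t\psi|\le p_t*|\psi|$ and $u_f=\int_0^\infty S_tf\,\mathrm dt$.

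\section{A Dimension Free Estimate for the Heat Semigroup}\label{sec:heat}
In the whole space, a solution of the heat equation vanishes to order $k+1$ at a point after about $d^k$ linear conditions have been imposed. Near a boundary, solutions are small for a second reason, namely absorption. We show that the two effects nearly multiply, whatever the boundary looks like.

\begin{setting}\label{set:kl}
We fix integers $k\ge0$ and $l\ge2$ and put $\alpha=1-1/l$. In this section all constants depend on $k$ and $l$ only.
\end{setting}

\subsection{Orthonormal Systems in Gauss Space}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. In this subsection $\E$ denotes integration against $\gamma$, $\norm\cdot$ is the norm of $L^2(\gamma)$, and $\Pi_j$ is the projection onto the Hermite polynomials of degree $j$. We need the standard facts~\cite{Jan,NP}
\begin{equation}\label{eq:gauss}
\norm{\nabla^iF}^2=\sum_{j\ge i}\frac{j!}{(j-i)!}\norm{\Pi_jF}^2,\qquad
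\norm{\Pi_jF}^2=\frac{|\E\nabla^jF|^2}{j!},\qquad
\norm{P}_{L^r(\gamma)}\le(r-1)^{M/2}\norm P.
\end{equation}
Here $F$ lies in the relevant Gaussian Sobolev space, $r\ge2$, and $P$ is a polynomial of degree at most $M$. All three hold for functions with values in any Euclidean space, the last one by Minkowski's inequality.

\begin{lemma}\label{lem:gauss}
In Setting~\ref{set:kl} there is a constant $C_0=C_0(k,l)$ with the following property. If $N\ge C_0d^k$, if $w_1,\dots,w_N\in H^1(\gamma)$ are orthonormal in $L^2(\gamma)$, and if $\beta\colon\R^d\to\R^d$ is measurable, then
\begin{equation}\label{eq:pauli}
\frac1N\sum_{i=1}^N\E\Big[(1-\alpha)|\nabla w_i|^2+\alpha|\nabla w_i-w_i\beta|^2\Big]\ge k+\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Denote the left hand side by $\mathcal E$, and put $K=l(k+1)$ and $w=N^{-1/2}(w_1,\dots,w_N)$. Then $\norm w=1$ and $\norm{c\cdot w}=N^{-1/2}|c|$ for $c\in\R^N$. We may assume that $\mathcal E\le k+1$, so that $\norm{\nabla w}^2\le K$.

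\emph{Step 1: A tensor power.} Let $\Phi(y)=|y|^{1-l}y^{\otimes l}$ for $y\in\R^N$, with $\Phi(0)=0$. This map satisfies $|\Phi(y)|=|y|$ and has Lipschitz constant $\sqrt l$. Where $w\neq0$ we write $n=w/|w|$ and have
\[
|\nabla\Phi(w)|^2=|\nabla w|^2+(l-1)|w|^2|\nabla n|^2\le|\nabla w|^2+(l-1)|\nabla w-w\otimes\beta|^2,
\]
because $|w|\nabla n$ is the component of $\nabla w-w\otimes\beta$ orthogonal to $n$. Almost everywhere on $\{w=0\}$ the left hand side vanishes. Hence, by \eqref{eq:gauss},
\[
l\,\mathcal E\ge\norm{\nabla\Phi(w)}^2\ge K\big(1-\norm{\Pi_{<K}\Phi(w)}^2\big).
\]
Since $(K-1)/l=k+\alpha$, it suffices to prove that $\norm{\Pi_{<K}\Phi(w)}\le K^{-1/2}$.

\emph{Step 2: Smoothing.} For an integer $M\ge1$ and $\varepsilon>0$ let
\[
\bar w=\Pi_{\le M}w,\qquad\chi=(\varepsilon^2+|\bar w|^2)^{(1-l)/2},\qquad F=\chi\,\bar w^{\otimes l}.
\]
We have $\norm{w-\bar w}^2\le K/M$ and $|\Phi(\bar w)-F|\le l\varepsilon$. We fix $M$ and $\varepsilon$, depending only on $k$ and $l$, such that $\norm{\Phi(w)-F}\le\frac12K^{-1/2}$. It remains to show that $\norm{\Pi_{<K}F}\le\frac12K^{-1/2}$.

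\emph{Step 3: The low degrees of $F$.} Let $j<K$. By the Leibniz rule, $\nabla^jF$ is a sum of $(l+1)^j$ tensors, each of which is, up to a permutation of its indices, of the form
\[
\nabla^{j_0}\chi\otimes\nabla^{j_1}\bar w\otimes\dots\otimes\nabla^{j_l}\bar w,\qquad j_0+\dots+j_l=j.
\]
As $j<l(k+1)$, one of the last $l$ factors is $X=\nabla^a\bar w$ with $a\le k$. Let $Y$ be the tensor product of the other factors. Applying the Cauchy--Schwarz inequality to each entry of $Y$ gives
\begin{equation}\label{eq:bessel}
|\E[X\otimes Y]|\le\norm Y\,\sup_{|c|=1}\norm{c\cdot X}.
\end{equation}
By the chain rule and the Leibniz rule, $|Y|$ is bounded by a polynomial in $|\bar w|,|\nabla\bar w|,\dots,|\nabla^K\bar w|$ that depends only on $k$, $l$ and $\varepsilon$. By \eqref{eq:gauss} we have $\norm{\nabla^i\bar w}_{L^r(\gamma)}\le(r-1)^{M/2}M^{i/2}$, and thus $\norm Y\le C$.

A unit tensor $c$ in \eqref{eq:bessel} consists of $d^a$ vectors $c_\nu\in\R^N$, one for each ordered derivative $\partial_\nu$ of order $a$. Therefore
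\[
\norm{c\cdot X}\le\sum_\nu\norm{\partial_\nu(c_\nu\cdot\bar w)}\le M^{a/2}N^{-1/2}\sum_\nu|c_\nu|\le M^{k/2}(d^k/N)^{1/2}.
\]
The second formula in \eqref{eq:gauss} now yields $\norm{\Pi_{<K}F}\le C(d^k/N)^{1/2}$, which is at most $\frac12K^{-1/2}$ if $C_0$ is large.
\end{proof}

\subsection{A Monotonicity Formula}
In the next theorem the second factor on the right is the decay produced by the linear conditions, and the third is the decay produced by absorption. The proof differentiates a Gram determinant, as in the dimension counts of Colding and Minicozzi~\cite{CM} and Li and Wang~\cite{LW}, and uses a backward heat kernel as a weight, as in~\cite{Poon}. Our weight interpolates between the free and the absorbed kernel.

\begin{theorem}\label{thm:heat}
In Setting~\ref{set:kl} let $N=\lceil C_0d^k\rceil$. Let $\Omega\subseteq\R^d$ be open, bounded and nonempty, let $z\in\R^d$ and $\tau,T>0$, and let $\gamma_t$ be the measure with density $p_t(\cdot-z)$. Then there are fewer than $N$ continuous linear functionals on $L^\infty(\Omega)$ such that every $\psi$ in their common kernel satisfies
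\begin{equation}\label{eq:heat}
\norm{S_T\psi}_{L^1(\gamma_\tau)}\le2\Big(\frac\tau T\Big)^{(k+\alpha)/2}\,\norm{S_T1}_{L^1(\gamma_\tau)}^\alpha\,\norm\psi_{L^{2l}(\gamma_{T+\tau})}.
\end{equation}
\end{theorem}

\begin{proof}
We first replace $S_t$ by $e^{-tH}$, where $H=-\Delta+V$ on $\R^d$ and $V\ge0$ is smooth and constant outside a ball.

\emph{Step 1: The weight.} For $0\le t\le T$ define
\[
p(t)=p_{T+\tau-t}(\cdot-z),\qquad q(t)=e^{-(T-t)H}p(T),\qquad\varphi(t)=e^{-tH}1,
\]
and
\[
R=\frac q{\varphi p},\qquad\rho=R^\alpha p,\qquad b=\nabla\log\varphi,\qquad\xi=\nabla\log R.
\]
Let $X$ be Brownian motion with generator $\Delta$ and initial law $\gamma_\tau$. By the Feynman--Kac formula, $q/p$ at $(t,x)$ is the expectation of $\exp(-\int_0^{T-t}V(X_r)\,\mathrm dr)$ given $X_{T-t}=x$. The conditioned process is Gaussian, its mean is affine in $x$, and its covariance does not depend on $x$. Thus $q/p$, like $\varphi$, lies between $e^{-T\sup V}$ and $1$ and has bounded spatial derivatives. This justifies the differentiations and integrations by parts below.

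We have $(\partial_t+\Delta)p=0$, $(\partial_t+\Delta)q=Vq$ and $\partial_t\varphi=\Delta\varphi-V\varphi$. For $\rho_1=q/\varphi$ this gives
\[
\frac{(\partial_t+\Delta)\rho_1}{\rho_1}=2V-2\operatorname{div}b-2|b|^2-2b\cdot\nabla\log\rho_1.
\]
Since $\rho=\rho_1^\alpha p^{1-\alpha}$, the corresponding quotient for $\rho$ is $\alpha$ times this expression minus $\alpha(1-\alpha)|\xi|^2$. Using $\nabla\log\rho_1=\nabla\log\rho+(1-\alpha)\xi$ we obtain
\begin{equation}\label{eq:rho}
(\partial_t+\Delta)\rho=2\alpha\Big[V-|b|^2-(1-\alpha)\big(b\cdot\xi+\tfrac12|\xi|^2\big)\Big]\rho-2\alpha\operatorname{div}(\rho b).
\end{equation}
For $\psi\in L^\infty(\Omega)$ let $u(t)=e^{-tH}\psi$ and $E_t(\psi)=\int u^2\rho\,\mathrm dx$. By \eqref{eq:rho},
\begin{align*}
-\frac12\frac{\mathrm d}{\mathrm dt}E_t(\psi)
&=\int\Big[|\nabla u|^2-2\alpha u\,b\cdot\nabla u+\alpha u^2|b|^2+\alpha(1-\alpha)u^2\big(b\cdot\xi+\tfrac12|\xi|^2\big)+(1-\alpha)Vu^2\Big]\rho\,\mathrm dx\\
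&=\int\Big[(1-\alpha)\big|\nabla u+\tfrac\alpha2u\xi\big|^2+\alpha\big|\nabla u-u\big(b+\tfrac{1-\alpha}2\xi\big)\big|^2+(1-\alpha)\big(V+\tfrac\alpha4|\xi|^2\big)u^2\Big]\rho\,\mathrm dx.
\end{align*}
In terms of $w=R^{\alpha/2}u$ and $\beta=b+\xi/2$ we conclude that
\begin{equation}\label{eq:mono}
E_t(\psi)=\int w^2p\,\mathrm dx,\qquad-\frac12\frac{\mathrm d}{\mathrm dt}E_t(\psi)\ge\int\Big[(1-\alpha)|\nabla w|^2+\alpha|\nabla w-w\beta|^2\Big]p\,\mathrm dx.
\end{equation}
The field $\beta$ does not depend on $\psi$.

\emph{Step 2: The determinant.} Let $W\subseteq L^\infty(\Omega)$ be a subspace of dimension $N$ on which $E_T$ is positive definite. Then every $E_t$ is positive definite on $W$, and we let $\mathcal G(t)$ be its determinant in a fixed basis. The derivative of $\log\mathcal G$ at $t$ is the sum of the derivatives of $E_t(\psi_i)$, where $(\psi_i)$ is an $E_t$-orthonormal basis of $W$. The Gaussian $p(t)$ has covariance $2(T+\tau-t)I$. So \eqref{eq:mono} and Lemma~\ref{lem:gauss}, rescaled, give
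\[
\frac{\mathrm d}{\mathrm dt}\log\mathcal G(t)\le-\frac{N(k+\alpha)}{T+\tau-t},\qquad\text{hence}\qquad\mathcal G(T)\le\Big(\frac\tau T\Big)^{N(k+\alpha)}\mathcal G(0).
\]
It follows that the quadratic form $E_T-(\tau/T)^{k+\alpha}E_0$ is not positive definite on any subspace of dimension $N$. Take a subspace of maximal dimension on which it is positive definite. The form is nonpositive on the orthogonal complement of this subspace with respect to the form, and the complement is the common kernel of fewer than $N$ continuous functionals.

Put $a=\int\varphi(T)p(T)\,\mathrm dx=\int q(0)\,\mathrm dx$. As $\rho(T)=\varphi(T)^{-\alpha}p(T)$ and $\rho(0)=q(0)^\alpha p(0)^{1-\alpha}$, H\"older's inequality shows that
\[
\norm{u(T)}^2_{L^1(\gamma_\tau)}\le a^\alpha E_T(\psi),\qquad E_0(\psi)\le a^\alpha\norm\psi^2_{L^{2l}(\gamma_{T+\tau})}.
\]
This proves \eqref{eq:heat} for $e^{-TH}$, without the factor $2$.

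\emph{Step 3: The Dirichlet condition.} Let $I$ be the indicator of the event that $X$ stays in $\Omega$ up to time $T$, and let $I_V=\exp(-\int_0^TV(X_r)\,\mathrm dr)$. The number $\varepsilon=(\E|I_V-I|^2)^{1/2}$ can be made arbitrarily small. Indeed, take a large compact subset of $\Omega$ and let $V$ be a large multiple of an admissible potential that vanishes exactly on this subset. By the Feynman--Kac formula,
\[
\norm{e^{-TH}\psi-S_T\psi}_{L^1(\gamma_\tau)}\le\varepsilon\norm\psi_{L^{2l}(\gamma_{T+\tau})},\qquad a\le\norm{S_T1}_{L^1(\gamma_\tau)}+\varepsilon.
\]
Since $\norm{S_T1}_{L^1(\gamma_\tau)}>0$, the functionals from Step~2 satisfy \eqref{eq:heat} once $\varepsilon$ is small.
\end{proof}

\section{The Number of Multipliers in Residual Minimisation}
From now on the constants $C$ may depend on $d$ and $\Omega$ as well as on the fixed parameters, but not on the resolution $h$ or on the point $z$. Only the numbers of functionals and multipliers are tracked in $d$.

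\subsection{Convergence on Lipschitz Domains}\label{sec:upper}
We first approximate solutions near one boundary point and then glue the approximations. Neither step uses any regularity of the boundary.

\begin{setting}\label{set:grid}
Let $\Omega$ be open and bounded. After a translation and a dilation we assume that $\Omega\subseteq(0,1)^d$. For $0<h<1$ let
\[
Z_h=\{z\in h\mathbb Z^d:d_\Omega(z)\le(1+\sqrt d)h\},\qquad B^z=B_{2\sqrt dh}(z).
\]
With $k$, $l$, $\alpha$ and $N$ as in Theorem~\ref{thm:heat} we put
\[
T_i=h^{2-2i/l},\qquad a_i(z)=\int_\Omega S_{T_i}1(x)\,p_{h^2}(x-z)\,\mathrm dx,\qquad i=0,\dots,l.
\]
\end{setting}

\begin{lemma}\label{lem:local}
In Setting~\ref{set:grid} let $\kappa\ge0$ be an integer and $z\in Z_h$. There are at most $\binom{d+\kappa-1}d+(l+1)N$ continuous linear functionals on $C^\kappa(\T^d)$ such that every $f$ in their common kernel with $\norm f_{C^\kappa}\le1$ satisfies $\norm f_{L^\infty(B^z)}\le Ch^\kappa$ and
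\begin{equation}\label{eq:local}
\norm{u_f}_{L^\infty(B^z)}\le Ch^{\kappa+2}+Ch^{-(\kappa+2)/l}\sum_{i=0}^lT_i^{1+\kappa/2}\Big(\frac{h^2}{T_i}\Big)^{(k+\alpha)/2}a_i(z)^\alpha.
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
h^d\sum_{z\in Z_h}a_i(z)^2\le C\int_0^\infty e^{-r}\int_{\{d_\Omega<rh\}}(S_{T_i}1)^2\,\mathrm dx\,\mathrm dr.
\end{equation}
\end{lemma}

\begin{proof}
The first $\binom{d+\kappa-1}d$ functionals are the derivatives of order less than $\kappa$ at $z$. If they vanish, then $|f(x)|\le C|x-z|^\kappa$, and hence $|S_tf(x)|\le C(\sqrt t+|x-z|)^\kappa$. With $\tau=h^2=T_0$ and $T_{l+1}=\infty$ we have
\[
u_f=\int_0^{3\tau/2}S_tf\,\mathrm dt+\sum_{i=0}^lS_{\tau/2}S_{T_i}\psi_i,\qquad\psi_i=\int_0^{T_{i+1}-T_i}S_tf\,\mathrm dt.
\]
The first term is at most $Ch^{\kappa+2}$ on $B^z$. For $i<l$,
\[
\norm{\psi_i}_{L^{2l}(\gamma_{T_i+\tau})}\le CT_{i+1}^{1+\kappa/2}=Ch^{-(\kappa+2)/l}T_i^{1+\kappa/2}.
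\]
The final bound also holds for $i=l$, because $T_l=1$ and $\psi_l=u_f$ is bounded by the maximum principle. Each map $f\mapsto\psi_i$ is continuous into $L^\infty(\Omega)$, and we compose it with the functionals of Theorem~\ref{thm:heat} for $T=T_i$. For $x\in B^z$ we have $p_{\tau/2}(x-\cdot)\le Cp_\tau(z-\cdot)$, so that $|S_{\tau/2}S_{T_i}\psi_i(x)|\le C\norm{S_{T_i}\psi_i}_{L^1(\gamma_\tau)}$. Now \eqref{eq:local} follows from \eqref{eq:heat}.

The estimate \eqref{eq:sum} follows from Jensen's inequality and $h^d\sum_{z\in Z_h}p_{h^2}(x-z)\le Ce^{-d_\Omega(x)/h}$.
\end{proof}

The functionals depend on $z$ and $h$, whereas the multipliers must not. Solutions with random right hand sides serve all points and scales at once. The Gaussian matrix argument in the next proof is that of~\cite{HMT}.

\begin{lemma}\label{lem:glue}
In Setting~\ref{set:grid} let $\kappa,r\ge0$ be integers and $\sigma>0$. Suppose that for all $h$ and all $z\in Z_h$ there are at most $r$ continuous linear functionals on $C^\kappa(\T^d)$ and a number $e_z$ such that
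\begin{equation}\label{eq:hyp}
h^{-2}\norm{u_f}_{L^\infty(B^z)}+\norm f_{L^\infty(B^z)}\le e_z\norm f_{C^\kappa}
\end{equation}
on their common kernel, and that $h^d\sum_{z\in Z_h}e_z^2\le Ch^{2\sigma}$. Then there are $r+3$ multipliers that have every order $s<\sigma$.
\end{lemma}

\begin{proof}
\emph{Step 1: The multipliers.} The functions $\omega_\nu(x)=(1+|\nu|^2)^{-(\kappa+d+1)/2}(\cos\nu\cdot x+\sin\nu\cdot x)$, $\nu\in\mathbb Z^d$, form an orthonormal basis of $\mathcal H=H^{\kappa+d+1}(\T^d)$, and $\sum_\nu\norm{\omega_\nu}_{C^\kappa}<\infty$. With independent standard normal variables $g_{j\nu}$, the series
\[
f_j=\sum_\nu g_{j\nu}\omega_\nu,\qquad j=1,\dots,r+2,
\]
converge almost surely in $C^\kappa(\T^d)$. We put $f_0=1$ and $L_j=u_{f_j}$ for $j=0,\dots,r+2$.

Fix $h$ and $z$. Choose a basis $\lambda_1,\dots,\lambda_{r'}$, $r'\le r$, of the span of the functionals that is orthonormal in $\mathcal H^*$. This is possible since $\mathcal H$ is dense in $C^\kappa(\T^d)$. The $r'\times(r+2)$ matrix $\Gamma=(\lambda_i(f_j))$ has independent standard normal entries. Each diagonal entry of $(\Gamma\Gamma^\top)^{-1}$ is the reciprocal of a $\chi^2$ variable with $r-r'+3\ge3$ degrees of freedom. Hence $X_z^2=\operatorname{tr}(\Gamma\Gamma^\top)^{-1}$ has expectation at most $r$. For $f\in\mathcal H$ let
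\[
c(z)=\Gamma^\top(\Gamma\Gamma^\top)^{-1}(\lambda_i(f))_i,\qquad f^z=f-\sum_{j=1}^{r+2}c_j(z)f_j.
\]
Then $|c(z)|\le X_z\norm f_{\mathcal H}$, and $f^z$ lies in the common kernel.

The sum $h^d\sum_z(1+h^{-2\sigma}e_z^2)X_z^2$ has expectation at most $C$. We take $h=2^{-i}$, multiply by $i^{-2}$ and sum over $i\ge1$. This shows that almost surely
\begin{equation}\label{eq:as}
h^d\sum_{z\in Z_h}(1+h^{-2\sigma}e_z^2)X_z^2=O(|\log h|^2)\qquad\text{for }h=2^{-i}\to0.
\end{equation}
We fix such a realisation. It does not depend on $f$.

\emph{Step 2: Gluing.} It suffices to verify \eqref{eq:order} for dyadic $h$ and $f\in C^\infty(\T^d)$. Choose $\phi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Let $\phi_z=\phi((\cdot-z)/h)$ and $\chi=\sum_{z\in Z_h}\phi_z$, so that $\chi=1$ where $d_\Omega\le h$. Define
\[
v_0^h=(1-\chi)\frac{u_f}{L_0},\qquad v_j^h=\sum_{z\in Z_h}c_j(z)\phi_z\quad(j\ge1),
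\]
with $v^h_0=0$ outside $\Omega$. Then $u_f-L\cdot v^h=\sum_z\phi_zu_{f^z}$. Caccioppoli's inequality, obtained by testing the equation with $u_{f^z}$ times a squared cutoff function, and \eqref{eq:hyp} give
\[
\norm{\Delta(\phi_zu_{f^z})}_{L^2(\Omega)}\le C\big(h^{-2}\norm{u_{f^z}}_{L^2(B^z)}+\norm{f^z}_{L^2(B^z)}\big)\le Ch^{d/2}e_z(1+X_z)\norm f_{\mathcal H}.
\]
The supports have bounded overlap, so by \eqref{eq:as} the residual is $O(h^\sigma|\log h|)$.

By \eqref{eq:as} we also have $\max_z|c(z)|=O(h^{-d})$, which gives the required bounds on $v_j^h$ for $j\ge1$. Comparison with inscribed balls gives $L_0\ge d_\Omega^2/2d$. Interior estimates and Harnack's inequality give $|\nabla^iL_0|\le C_iL_0d_\Omega^{-i}$ and $|\nabla^iu_f|\le C_{i,f}d_\Omega^{-i}$. Hence $\norm{v_0^h}_{C^i}=O(h^{-i-2})$, which suffices as $d\ge2$.
\end{proof}

The Lipschitz condition enters only through the following classical type of estimate. We prove it by the translation argument of Savar\'e~\cite{Sav}.

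\begin{lemma}\label{lem:strip}
If $\Omega$ is a bounded Lipschitz domain, then $\int_{\{d_\Omega<r\}}(S_T1)^2\,\mathrm dx\le Cr^3/T$ for all $r>0$ and $0<T\le1$.
\end{lemma}

\begin{proof}
All norms are $L^2$ norms. Let $U$ be the region above a Lipschitz graph, let $w\in H^1_0(U)$ with $\Delta w\in L^2(U)$, and let $w^r\in H^1_0(U)$ be the upward translate of $w$ by $r$. Then
\[
\norm{\nabla(w-w^r)}^2=2\int_U\nabla w\cdot\nabla(w-w^r)\,\mathrm dx\le2r\norm{\Delta w}\norm{\nabla w}.
\]
On the strip of height $r$ above the graph $w^r$ vanishes. By Poincar\'e's inequality on vertical segments, the integral of $w^2$ over this strip is at most $2r^3\norm{\Delta w}\norm{\nabla w}$. A partition of unity for small $r$, and Poincar\'e's inequality on $\Omega$ for all other $r$, give
\[
\int_{\{d_\Omega<r\}}w^2\,\mathrm dx\le Cr^3\norm{\Delta w}\norm{\nabla w}\qquad\text{for all }w\in D(\Omega).
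\]
The function $\eta=\min(1,d_\Omega/\sqrt T)\in H^1_0(\Omega)$ satisfies $\norm{\nabla\eta}\le CT^{-1/4}$ and $\norm{1-\eta}_{L^2(\Omega)}\le CT^{1/4}$. Applying the spectral theorem to $\eta$ and $1-\eta$ gives $\norm{\nabla S_T1}\le CT^{-1/4}$ and $\norm{\Delta S_T1}\le CT^{-3/4}$. It remains to take $w=S_T1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge0$ be an integer and $0<s<k+1/2$. There is a constant $C(k,s)$ such that for every $d\ge2$, every bounded Lipschitz domain in $\R^d$ has at most $C(k,s)\,d^k$ multipliers of order $s$. In particular, for $s<1/2$ the number of multipliers depends neither on the domain nor on the dimension.
\end{theorem}

\begin{proof}
Choose $l\ge2$ such that $\sigma=k+\frac12-(k+4)/l>s$, and apply Lemma~\ref{lem:local} with $\kappa=k$. Put
\[
A(z)=1+\sum_{i=0}^l\frac{\sqrt{T_i}}h\,a_i(z).
\]
Then $a_i(z)^\alpha\le(h^2/T_i)^{\alpha/2}A(z)$. The $i$-th summand in \eqref{eq:local} is therefore at most
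\[
h^{k+2\alpha}T_i^{1-\alpha}A(z)\le h^{k+2-2/l}A(z),
\]
and \eqref{eq:hyp} holds with $e_z=Ch^{k-(k+4)/l}A(z)$. By \eqref{eq:sum} and Lemma~\ref{lem:strip} we have $h^d\sum_za_i(z)^2\le Ch^3/T_i$. Since $Z_h$ has at most $Ch^{1-d}$ points, it follows that $h^d\sum_zA(z)^2\le Ch$, and so $h^d\sum_ze_z^2\le Ch^{2\sigma}$. Lemma~\ref{lem:glue} provides at most
\[
\binom{d+k-1}d+(l+1)\lceil C_0(k,l)d^k\rceil+3
\]
multipliers of order $s$. The binomial coefficient is at most $\sum_{j<k}d^j\le d^k$, and $l$ depends only on $k$ and $s$.
\end{proof}

We now pass to networks. The next result supplies the approximation statement that the C\'ea type estimate of~\cite{MZ} requires.

\begin{theorem}\label{thm:networks}
Let $\Omega$ be a bounded Lipschitz domain and let $L\in D(\Omega)^m$ have order $s$. Let $\Theta_n$ parametrise the networks with one hidden layer of $n$ neurons, $m$ outputs and an activation function $\varsigma\in C^\infty(\R)$ that is not a polynomial. Then $\inf_{\Theta_n}\mathcal L\to0$ for every $f\in L^2(\Omega)$. If $f\in C^\infty(\R^d)$ and $0<s'<s$, then
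\[
\norm{u_\theta-u_f}_{H^{3/2}(\Omega)}\le C\sqrt{\mathcal L(\theta)}\le C\sqrt{\delta+C_f\,n^{-2s'/d}}\qquad\text{for all }\theta\in\Theta_n,
\]
where $\delta=\mathcal L(\theta)-\inf_{\Theta_n}\mathcal L$. If $\Omega$ is convex or of class $C^{1,1}$, the same holds with $H^2(\Omega)$ in place of $H^{3/2}(\Omega)$.
\end{theorem}

\begin{proof}
The first inequality is the embedding $D(\Omega)\hookrightarrow H^{3/2}(\Omega)$ of Jerison and Kenig~\cite{JK}, or $H^2$ regularity~\cite{Gri} in the last two cases. The product rule gives $\norm{L\cdot v}_{D(\Omega)}\le C\norm v_{C^2(\overline\Omega)}$.

For $i\ge2$, the simultaneous Jackson theorem~\cite{BBL} provides polynomials $P$ of degree at most $q$ with $\norm{v^h-P}_{C^2(\overline\Omega)}\le C_iq^{2-i}\norm{v^h}_{C^i}$. With $h=q^{-s'/s}$ and $i$ large, \eqref{eq:order} yields $\norm{L\cdot P-u_f}_{D(\Omega)}=O(q^{-s'})$.

We replace $P$ by a network following Mhaskar~\cite{Mha}. There is $b\in\R$ at which no derivative of $\varsigma$ vanishes~\cite{Pin}. The monomial $x^\nu$ is then a multiple of $\partial_w^\nu\varsigma(w\cdot x+b)$ at $w=0$. Difference quotients on the grid $w\in\{0,\varepsilon,\dots,q\varepsilon\}^d$ show that $P$ is a limit in $C^2(\overline\Omega)$ of networks with $(q+1)^d$ neurons. This proves the rate. The claim for $f\in L^2(\Omega)$ follows because smooth functions are dense.
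\end{proof}

\begin{remark}
\leavevmode
\begin{itemize}
\item[(i)] The multipliers are solutions of \eqref{eq:dir} for $f=1$ and for random right hand sides whose law does not depend on $\Omega\subseteq(0,1)^d$. Almost every draw works, simultaneously for all $f$ and all network sizes.
\item[(ii)] The multipliers have to be computed once for each domain. An error $\varepsilon$ in $D(\Omega)$ changes the residual in \eqref{eq:order} by $O(\varepsilon h^{-d-2})$.
\item[(iii)] It is the number of multipliers that is dimension free. The constants in the error estimates and the rate in $n$ are not.
\item[(iv)] The absolute constant produced by the proof is large, and we do not determine its optimal value. We know of no Lipschitz domain on which $L_0$ alone fails to give convergence.
\end{itemize}
\end{remark}

\subsection{Failure with Fewer Multipliers}\label{sec:lower}
We show that the power $d^k$ and the thresholds in Theorem~\ref{thm:main} are optimal. The multipliers may be arbitrary elements of $D(\Omega)$ chosen with full knowledge of the domain. Together with Theorem~\ref{thm:main} this proves \eqref{eq:main}, the lower bound for $k=0$ being trivial.

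\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $k\ge1$ be an integer and let $s>k-1/2$. There is a bounded Lipschitz domain in $\R^d$ on which every family of multipliers of order $s$ has at least $M=\binom{d+k-1}k$ members. In particular, every order above $1/2$ requires at least $d$ multipliers on some Lipschitz domain.
\end{theorem}

\begin{proof}
With fewer than $M$ multipliers, any $M$ approximate solutions nearly satisfy a linear relation with polynomial coefficients on small balls. We construct a boundary with narrow pits that admits no such relation.

Write $x=(x',x_d)$. Let $\mathcal O$ be the space of harmonic polynomials of degree at most $k+1$ that are odd in $x_d$. The map $P\mapsto\partial_dP(\cdot,0)$ is an isomorphism from $\mathcal O$ onto the polynomials of degree at most $k$ in $x'$, so $\dim\mathcal O=M$. Choose $\lambda\in(k+1,k+2)$, $\eta>0$ and an integer $p$ with
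\begin{equation}\label{eq:par}
(1+\eta)(\lambda-\tfrac32)<s,\qquad\eta(p+1)-d>(1+\eta)(\lambda+\tfrac d2).
\end{equation}
For a centre $z\in\{x_d=0\}$ we write $[u]_r^2=r^{-d}\int_{B_r(z)}u^2\,\mathrm dx$.

\emph{Step 1: A growth lemma} (compare Simon~\cite{Sim}). There is $\delta\in(0,1)$ with the following property. Suppose that within $B_{4r}(z)$ the bounded open set $O$ contains $\{x_d>0\}$ and is contained in $\{x_d>-\delta r\}$. Then for $u\in D(O)$
\begin{equation}\label{eq:growth}
[u]_{4r}\le2^\lambda[u]_{2r}\quad\text{and}\quad r^2[\Delta u]_{4r}\le\delta[u]_{4r}\qquad\text{imply}\qquad[u]_{2r}\le2^\lambda[u]_r.
\end{equation}
Otherwise there are counterexamples with $r=1$, $z=0$, $[u]_2=1$ and $\delta\to0$. By Caccioppoli's inequality a subsequence converges in $L^2_{\mathrm{loc}}(B_4)$ to some $u\in H^1_{\mathrm{loc}}(B_4)$ that is harmonic for $x_d>0$ and zero for $x_d<0$. It satisfies $[u]_1\le2^{-\lambda}$, $[u]_2=1$ and $[u]_4\le2^\lambda$. Odd reflection shows that $[u]_r^2=\sum_{j\ge1}c_jr^{2j}$ with $c_j\ge0$. Equality must hold in the Cauchy--Schwarz inequality $[u]_2^2\le[u]_1[u]_4$. So only one $c_j$ is nonzero, and $j=\lambda$, which is not an integer.

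\emph{Step 2: A pattern of pits.} Let $\mu_1<\mu_2$ be the two smallest positive degrees of homogeneous harmonic functions in the cone $\{x_d>\Lambda|x'|\}$ that vanish on its boundary. As $\Lambda\to\infty$, the Dirichlet eigenvalues of the spherical cap, divided by $\Lambda^2$, converge to those of the unit ball in $\R^{d-1}$. We can thus fix $\Lambda$ with
\begin{equation}\label{eq:gap}
\mu_2-\mu_1>Mp.
\end{equation}
Choose $y_1,\dots,y_M\in\R^{d-1}$ with $|y_j|<1/2$ such that no nonzero polynomial of degree at most $k$ vanishes at all of them. For small $\varepsilon>0$ let
\[
\zeta(x')=\sum_{j=1}^M\min\big(0,\Lambda|x'-y_j|-\varepsilon\big),\qquad U=\{x_d>\zeta(x')\}.
\]
The pits are disjoint and lie in $\{|x'|<1\}$. Let $\mathcal W$ be the set of $w\in H^1_{\mathrm{loc}}(\R^d)$ that are harmonic in $U$, vanish outside $U$ and satisfy $[w]_R\le R^\lambda[w]_1$ for $R=1,2,4,\dots$, with centre $0$. We claim that for small $\varepsilon$,
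\begin{equation}\label{eq:sign}
\text{every }w\in\mathcal W\setminus\{0\}\text{ has a strict sign in $U$ near one of the tips }(y_j,-\varepsilon).
\end{equation}
If not, take counterexamples with $[w]_1=1$ and $\varepsilon\to0$. The domains are uniformly Lipschitz, so these functions are locally uniformly H\"older continuous. By reflection and Liouville's theorem, a subsequence converges locally uniformly to $P1_{\{x_d>0\}}$ with $P\in\mathcal O\setminus\{0\}$. For some $j$ we have $\partial_dP(y_j,0)\ne0$. After a change of sign, $P>0$ in the upper half of a small ball $B$ around $(y_j,0)$.

In $U\cap B$ write $w=w^+-w^-$, where $w^\pm$ are harmonic with boundary values $\max(\pm w,0)$. At a fixed point above $(y_j,0)$ the ratio $w^-/w^+$ tends to zero. By the boundary Harnack principle for Lipschitz graphs~\cite{DS20}, this ratio is bounded near the tip by a constant times its value at that point, uniformly in $\varepsilon$. Hence $w>0$ near the tip, a contradiction. We fix $\varepsilon\le\delta$ such that \eqref{eq:sign} holds.

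\emph{Step 3: The domain.} Choose closed cubes $K_1,K_2,\dots$ in $\{|x'|<1/2\}$ such that each $K_i$ has a positive distance $\varrho_i$ from the union of the others. Choose negative powers of two $\ell_i\le\varrho_i/(8i)$, so small that the side length of $K_i$ is at least $1/|\log\ell_i|$. Let $Y_i$ be the set of points of the lattice $\ell_i|\log\ell_i|\,\mathbb Z^{d-1}$ in $K_i$, and define
\[
\Omega=\Big\{x\in B_4:x_d>\sum_i\sum_{y\in Y_i}\ell_i\,\zeta\Big(\frac{x'-y}{\ell_i}\Big)\Big\}.
\]
If $\sup_i\ell_i$ is small, the summands have disjoint supports and $\Omega$ is a Lipschitz domain. We regard $Y_i$ as a subset of $\{x_d=0\}$. Let $z\in Y_i$ and $\ell_i\le r\le1/4$. If a pit belonging to $K_j$ with $j\ne i$ meets $B_{4r}(z)$, then $8\ell_j\le4r+\ell_j$, so its depth is at most $\delta r$. Thus Step~1 applies to $\Omega$ for these $z$ and $r$.

Let $P_1,\dots,P_M$ be a basis of $\mathcal O$, let $\chi\in C_c^\infty(B_4)$ equal one on $B_2$, and put $f_a=-\Delta(\chi P_a)$. These data vanish on $B_2$, and $|u_{f_a}-\chi P_a|\le C\sup_i\ell_i$ in $\Omega$ by the maximum principle. For $P\in\mathcal O$ and any centre in $\{x_d=0\}$, the function $u=P1_{\{x_d>0\}}$ satisfies $[u]_1\le2^{k+1}[u]_{1/2}$. We can therefore take $\sup_i\ell_i$ so small that, with some $c_0>0$,
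\begin{equation}\label{eq:start}
2c_0\le[u]_1\le2^\lambda[u]_{1/2}-c_0
\end{equation}
for all $u=\sum_ac_au_{f_a}$ with $|c|=1$ and all centres in $\bigcup_iY_i$.

\emph{Step 4: A good centre.} Suppose that $L\in D(\Omega)^m$ has order $s$ and $m<M$. Put $\ell=\ell_i$ and $h=\ell^{1/(1+\eta)}$, and let $i\to\infty$. Let $v_a^h$ be as in \eqref{eq:order} for $f_a$. For $c\in\R^M$ write $v_c=\sum_ac_av_a^h$ and $\tilde u_c=L\cdot v_c$. There is a function $e$ with $\norm e_{L^2}\le Ch^s$ such that $|\Delta\tilde u_c|\le|c|\,e$ on $B_2$.

For $r\ge\ell$, a point lies in at most $C(r/\ell)^{d-1}$ of the balls $B_r(z)$ with $z\in Y_i$. Hence the sum of $r[e]_r^2$ over these centres is at most $C\ell^{1-d}h^{2s}$. There are $O(|\log\ell|)$ dyadic radii in $[\ell,1]$ and at least $C^{-1}\ell^{1-d}|\log\ell|^{2-2d}$ centres. So for one centre $z\in Y_i$ and all these radii
\begin{equation}\label{eq:small}
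r^2[e]_r\le Cr^{3/2}h^s|\log\ell|^d\le Cr^\lambda\ell^{3/2-\lambda}h^s|\log\ell|^d=o(1)\,r^\lambda,
\end{equation}
by \eqref{eq:par}. For large $i$ we obtain
\begin{equation}\label{eq:doubling}
[\tilde u_c]_{2r}\le2^\lambda[\tilde u_c]_r,\qquad[\tilde u_c]_r\ge c_0|c|\,r^\lambda\qquad\text{for all }c\in\R^M\text{ and dyadic }r\in[\ell,\tfrac12].
\end{equation}
Indeed, $L\cdot v_a^h\to u_{f_a}$ in $L^2(\Omega)$, so \eqref{eq:start} gives the case $r=1/2$ and also $[\tilde u_c]_1\ge c_0|c|$. The remaining cases follow by induction from \eqref{eq:growth} and \eqref{eq:small}.

\emph{Step 5: Blow-up.} Choose $c^1,\dots,c^M\in\R^M$ such that the functions $w_a^i(x)=\tilde u_{c^a}(z+\ell x)$ are orthonormal in $L^2(B_1)$. By \eqref{eq:doubling} this is possible and $|c^a|\le\ell^{-\lambda}/c_0$. In any fixed ball the rescaled domain equals $U$ for large $i$. There the $w^i_a$ are bounded in $L^2$ by \eqref{eq:doubling}, and their Laplacians tend to zero in $L^2$ by \eqref{eq:small}. Along a subsequence they converge in $L^2_{\mathrm{loc}}(\R^d)$ to linearly independent functions $w_1,\dots,w_M$ whose span lies in $\mathcal W$.

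Let $\pi_a^i$ be the Taylor polynomial of degree $p$ of $v_{c^a}(z+\ell\,\cdot)$ at $0$. For fixed $R$, \eqref{eq:order} and \eqref{eq:par} give
\[
\norm{w_a^i-L(z+\ell\,\cdot)\cdot\pi_a^i}_{L^2(B_R)}\le C_R\,\ell^{-d/2}\,\ell^{-\lambda}\,\ell^{p+1}h^{-p-1-d}\to0.
\]
The $M$ polynomial vectors $\pi_a^i$ have only $m<M$ components. By Cramer's rule there are polynomials $Q_a^i$ of degree at most $Mp$, not all zero, with $\sum_aQ_a^i\pi_a^i=0$. We normalise them and pass to a further subsequence. This gives polynomials $Q_a$ of degree at most $Mp$, not all zero, with
\[
\sum_{a=1}^MQ_aw_a=0.
\]

Near the $j$-th tip, separation of variables gives $w_a=t_{aj}\Psi_j+\tilde w_{aj}$ with $t_{aj}\in\R$. Here $\Psi_j$ is positive and homogeneous of degree $\mu_1$ about the tip, and the root mean square of $\tilde w_{aj}$ on the ball of radius $r$ around the tip is $O(r^{\mu_2})$. Thus $(\sum_at_{aj}Q_a)\Psi_j$ is $O(r^{\mu_2})$ in the same sense. By \eqref{eq:gap} the polynomial $\sum_at_{aj}Q_a$ vanishes identically, for every $j$.

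Finally choose $x_*$ at which not all $Q_a$ vanish. Then $w=\sum_aQ_a(x_*)w_a$ is a nonzero element of $\mathcal W$. For every $j$ it is orthogonal to the positive function $\Psi_j$ on all small spheres around the $j$-th tip. This contradicts \eqref{eq:sign}.
\end{proof}

\subsection{Sets with a Hardy Inequality}\label{sec:hardy}
A dimension free bound does not require the boundary to be a graph. We consider bounded open sets for which
\begin{equation}\label{eq:hardy}
\int_\Omega\frac{u^2}{d_\Omega^2}\,\mathrm dx\le c^2\int_\Omega|\nabla u|^2\,\mathrm dx\qquad\text{for all }u\in H^1_0(\Omega)
\end{equation}
holds with some $c\ge2$. This allows slits and fractal boundaries.

\begin{theorem}\label{thm:hardy}
For $c\ge2$ and $0<s<1/c$ there is a number $m_0(c,s)$ such that, in every dimension $d\ge2$, every bounded open set satisfying \eqref{eq:hardy} has $m_0(c,s)$ multipliers of order $s$.
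\end{theorem}

\begin{proof}
Davies~\cite{Dav} proved that \eqref{eq:hardy} implies
\[
\int_{\{d_\Omega<r\}}w^2\,\mathrm dx\le Cr^{2+2/c}\norm{\Delta w}_{L^2(\Omega)}\norm{(-\Delta)^{1/c}w}_{L^2(\Omega)}\qquad\text{for all }w\in D(\Omega),\ r>0,
\]
where the power is that of the Dirichlet Laplacian. For $w=S_{T_i}1$, the spectral theorem and \eqref{eq:sum} give $h^d\sum_za_i(z)^2\le C(h^2/T_i)^{1+1/c}$. As $Z_h$ has at most $Ch^{-d}$ points, H\"older's inequality yields $h^d\sum_za_i(z)^{2\alpha}\le C(h^2/T_i)^{\alpha(1+1/c)}$. Lemma~\ref{lem:local} with $k=0$ and $\kappa=1$ now gives \eqref{eq:hyp} with
\[
\Big(h^d\sum_ze_z^2\Big)^{1/2}\le Ch+Ch^{-2-3/l}\sum_{i=0}^lT_i^{3/2}\Big(\frac{h^2}{T_i}\Big)^{\alpha(1+\frac1{2c})}\le Ch^\sigma,\qquad\sigma=\alpha\Big(2+\frac1c\Big)-2-\frac3l.
\]
We choose $l=l(c,s)$ with $\sigma>s$. Lemma~\ref{lem:glue} provides $(l+1)\lceil C_0(0,l)\rceil+4$ multipliers of order $s$.
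\end{proof}

\begin{remark}
We do not know whether convergence can be obtained with a number of multipliers that is also independent of $c$. Our results also leave open the growth of $m(d,s)$ at the thresholds $s=k+1/2$, where they only place it between $d^k$ and $d^{k+1}$.
\end{remark}

\section{Convergence for Parabolic Equations}\label{sec:parabolic}
The same multipliers can be used for time dependent problems. This removes the assumption of $H^2$ regularity from the parabolic estimate in~\cite{MZ}, with the norm of $D(\Omega)$ in place of that of $H^2(\Omega)$, and shows that the loss can be made small.

\begin{setting}\label{set:par}
Let $L\in D(\Omega)^m$ have positive order and let $I=[0,T]$. For $f\in L^2(I,L^2(\Omega))$ and $u_0\in D(\Omega)$ let $u$ be the solution of $\partial_tu-\Delta u=f$ with $u(0)=u_0$ in
\[
\mathcal X=H^1(I,L^2(\Omega))\cap L^2(I,D(\Omega)).
\]
Let $v_\theta$, $\theta\in\Theta_n$, be networks as in Theorem~\ref{thm:networks} with input $(t,x)$, and put
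\[
u_\theta(t,x)=u_0(x)+t\,L(x)\cdot v_\theta(t,x),\qquad\mathcal L(\theta)=\norm{\partial_tu_\theta-\Delta u_\theta-f}^2_{L^2(I,L^2(\Omega))}.
\]
\end{setting}

\begin{theorem}
In Setting~\ref{set:par} we have $\norm{u_\theta-u}_{\mathcal X}\le C\sqrt{\mathcal L(\theta)}$ for all $\theta$, and $\inf_{\Theta_n}\mathcal L\to0$ as $n\to\infty$. On bounded Lipschitz domains this holds with an absolute number of multipliers.
\end{theorem}

\begin{proof}
Expansion in Dirichlet eigenfunctions shows that $\partial_t-\Delta$ is an isomorphism from $\mathcal X_0=\{w\in\mathcal X:w(0)=0\}$ onto $L^2(I,L^2(\Omega))$, which gives the estimate. It also shows that the products $t^jw(x)$ with $j\ge1$ and $w\in D(\Omega)$ span a dense subspace of $\mathcal X_0$. By the proof of Theorem~\ref{thm:networks}, every $w\in D(\Omega)$ is a limit of functions $L\cdot P$ with polynomials $P$, and polynomials in $(t,x)$ are limits of networks in $C^2(I\times\overline\Omega)$. Hence $u-u_0$ is a limit in $\mathcal X_0$ of functions $tL\cdot v_\theta$. The last statement follows from Theorem~\ref{thm:main} with $k=0$ and $s=1/4$.
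\end{proof}

\end{document}
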